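# The Exact Cost of Learning under Diminishing Marginal Utility in Budgeted Online Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta computing system spends a budget $B$ on meta computers whose Quality-of-Experience (QoE) is unknown, and values QoE through a concave utility $g$. Existing work applies the utility round by round, where its curvature only relabels the reward. What does learning cost when marginal utility diminishes in the QoE accumulated over the whole budget? We measure regret by the budget that an informed scheduler could save while matching the learner's expected utility. For every increasing concave $g$, with no smoothness assumption, we prove that logarithmic regret is attainable if and only if $g'(x)/g'(2x)$ is polynomially bounded. The same ratio decides every other regular sublinear rate. Under a mild regularity condition we also find the optimal constant, which extends the Lai–Robbins law to the expected utility of total reward. The evidence needed to dismiss an alternative is $\log B$ plus the logarithm of a ratio of marginal utilities, so the hardest alternative need not be the nearest one. An upper confidence bound (UCB) algorithm with a utility-dependent confidence level attains this constant.

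## I. Introduction

Meta computing pools cloud, edge and terminal resources into virtual machines called meta computers (MCs) [2]. Li, Guo, Li, Wang and Jia [1] proposed a meta computing system (MCS) that rents one MC per round to serve its subscribers until a budget runs out. The QoE of each MC is unknown, so scheduling is a budgeted multi-armed bandit (MAB) problem. Their aim was to keep regret logarithmic while respecting diminishing marginal utility of total QoE.

Their formulation applies a concave function to each round separately and adds the results. The utility of a round can then be treated as an ordinary reward, and the scheduler remains risk-neutral about the billing period as a whole. In this paper, we apply the utility to the QoE accumulated over that period. This changes the learning problem. A learner occasionally abandons the best MC after an unlucky start, and a concave utility gives those runs extra weight.

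Three difficulties arise. First, expected utility is not additive over rounds, so regret is not a weighted count of suboptimal selections. Second, rare failures and typical exploration must be compared in the same units, although marginal utility may differ between them by a superpolynomial factor. Third, a general concave function can have kinks and can change its growth rate infinitely often. Our contributions are as follows.

- We characterize the attainable regret rates for every increasing concave utility. For any regular sublinear rate $\ell(B)\ge\log B$, regret $O(\ell(B))$ is attainable on all instances with a unique best MC exactly when $\log\frac{g'(x)}{g'(2x)}=O(\ell(x))$ (Theorem 3).
- We determine the optimal constant for subexponential utilities that satisfy a mild regularity condition (Theorems 1 and 2). If $r^*$ is the best expected QoE per unit cost, a suboptimal MC $i$ with unit cost $c_i$ and QoE distribution $P_i$ needs, to leading order,
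$$\sup_{r^*<z<2/c_i}\ \frac{\log B+\log\big(g'(r^*B)/g'(zB)\big)}{K(P_i,c_iz)}$$
samples. Here $K(P,u)$ is the least Kullback–Leibler (KL) divergence from $P$ to a distribution with mean at least $u$.
- We give an index algorithm that attains this bound without any parametric assumption on QoE.
- We show that the utility cannot be ignored. Every algorithm with sublinear ordinary regret has linear regret for some subexponential utility (Corollary 2).

**Organization.** Section II reviews related work, and Section III formulates the problem. Section IV presents the algorithm, and Section V analyzes it. Section VI evaluates the bounds for standard utilities, and Section VII concludes.

## II. Related Work

We discuss three lines of research and then position our results.

**MAB with Budget Constraints.** Logarithmic regret under a budget was studied by Tran-Thanh *et al.* [3] and Ding *et al.* [4]. Li *et al.* [1] state a logarithmic bound for a per-round logarithmic utility; we use their system model but not their analysis. Agrawal and Devanur [5] give square-root bounds for a fixed Lipschitz concave function of the average outcome. For linear utility and equal costs, the optimal constant is due to Lai and Robbins [6], Burnetas and Katehakis [7], and Honda and Takemura [8].

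**Risk-Averse MAB.** Most work scores either the one-step distribution of an arm [11] or the empirical distribution of the rewards [10], [12], [13]. Denardo *et al.* [14] treat exponential utility of total reward in Markovian bandits with known dynamics. Chen *et al.* [15] study nonlinear utility of a reward stream when the distributions are known.

**Regret Tails.** The closest work is that of Fan and Glynn [16]. They show that algorithms attaining the Lai–Robbins constant have heavy regret tails, and they prove a sharp trade-off between a prescribed tail decay and expected exploration. Simchi-Levi *et al.* [17] characterize the orders of such trade-offs. Panda and Agrawal [18] analyze regret tails for nonparametric rewards.

**Discussion.** The principle that lighter tails require more exploration comes from [16], [17], and our lower bounds use the same kind of change of measure. Those papers treat the tail and the expectation as separate criteria. A utility ties them together and demands a different failure probability for each size of shortfall. To our knowledge, neither the resulting constant nor the characterization of attainable rates was known. Our index builds on KL-UCB [9], and its preference for large upsides is related to reward-biased maximum likelihood [19].

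## III. System Model & Problem Formulation

### A. Meta Computing System

Following [1], an MCS has $N\ge2$ MCs and $M$ users. In each round it selects one MC $i$ and pays $Mc_i$. It then observes $M$ independent QoE values from an unknown distribution $P_i$ on $[1,2]$ with mean $U_i$.

The unit costs $0<c_1\le\dots\le c_N$ are known. We assume $c_2<2c_1$, since otherwise MC 1 gives the most QoE per unit cost on every outcome.

Let $r_i=U_i/c_i$. An *instance* is a tuple $P=(P_1,\dots,P_N)$ in which $r_i$ has a unique maximizer. We denote that MC by $*$ and its ratio by $r^*$.

### B. Resource Scheduling Model

A *policy* for budget $B$ selects affordable MCs, possibly at random, until none is affordable. An *algorithm* $A$ specifies one policy for each $B$ and does not depend on the instance.

We generate the QoE of MC $i$ as an i.i.d. sequence with partial sums $S_i(n)$. Each selection reveals the next $M$ entries. If $T_i$ entries are revealed in total, the accumulated QoE is
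$$W=\sum_i S_i(T_i).$$
Policies that we compare are always run on the same sequences.

The utility $g:(0,\infty)\to\mathbb R$ is concave and strictly increasing, with $g(0)=g(0+)$. Write $g'$ for its right derivative. We repeatedly use
$$(x'-x)\,g'(x')\le g(x')-g(x)\le (x'-x)\,g'(x),\qquad 0<x\le x'. \tag{1}$$
Define
$$D_B(y,z)=\log\frac{g'(yB)}{g'(zB)},\qquad \Delta(x)=\log\frac{g'(x)}{g'(2x)}.$$
For smooth $g$, these are integrals of the absolute risk aversion $-g''/g'$ [22]. We call $g$ *subexponential* if $\Delta(x)=o(x)$.

Put $z_-=1/(2c_N)$ and $z_+=3/c_1$. For large $B$, every policy with budget in $[3B/4,B]$ has $W\in[z_-B,z_+B]$. The scale of our bounds is
$$h=h(B)=\log B+D_B(z_-,z_+).$$
If $g$ is subexponential, then $h=o(B)$.

**Table I. Frequently used notation**

| Notation | Description |
|---|---|
| $r_i$, $r^*$ | Expected QoE per unit cost, and its maximum |
| $T_i$, $W$ | Samples taken from MC $i$, and accumulated QoE |
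| $D_B(y,z)$ | Drop in log marginal utility from $yB$ to $zB$ |
| $h$, $\eta$ | Regret scale, and grid width of the algorithm |
| $L$, $\omega$ | Leading regret term, and local error term |

### C. Problem Formulation

Let $R_B(A)=\mathbb E\,g(W)$. Let $\mathrm{OPT}(b)$ be the supremum of expected utility over all policies with budget $b$, including adaptive policies that know the instance. It is nondecreasing in $b$. The *regret* is
$$\mathrm{Reg}_B(A)=B-\inf\{b\ge0:\mathrm{OPT}(b)\ge R_B(A)\}.$$
This is the amount of money lost through not knowing the distributions. It is nonnegative and does not change under positive affine transformations of $g$.

For $g(x)=x$ we have $\mathrm{OPT}(b)=r^*b+O(1)$, so $r^*\mathrm{Reg}_B(A)$ is the ordinary regret up to $O(1)$. For any $g$,
$$\begin{aligned}R_B(A)>\mathrm{OPT}(B-s)&\ \Rightarrow\ \mathrm{Reg}_B(A)\le s,\\ R_B(A)\le \mathrm{OPT}(B-s)&\ \Rightarrow\ \mathrm{Reg}_B(A)\ge s.\end{aligned}\tag{2}$$
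We study the regret as $B\to\infty$, with the utility, system and instance fixed.

## IV. Algorithm Design

Suppose the MCS settles for QoE rate $y$ while a neglected MC offers rate $z>y$. It loses order $B$ units of QoE, each worth up to $g'(yB)$. The informed scheduler's marginal unit is worth about $g'(zB)$. This suggests that the mistake should have probability about $g'(zB)/(Bg'(yB))$. Our algorithm enforces this level for all pairs $(y,z)$ at once.

For a distribution $Q$ on $[1,2]$ and $u\le2$, let
$$K(Q,u)=\inf\{\mathrm{KL}(Q,Q'):Q'\text{ on }[1,2]\text{ has mean at least }u\}.$$
Assume that $g$ is subexponential, and set $\eta=(h/B)^{1/3}+1/\log B$. Then
$$\eta\to0,\qquad \log(1/\eta)=o(h),\qquad h=o(\eta^2B).\tag{3}$$
We take $B$ large enough that $\eta\le\min\{1,1/(6c_N)\}$. For smaller budgets any policy may be used.

Let $\mathcal Y=\{1/c_N+k\eta:k=0,1,\dots\}$. Suppose MC $i$ has $n$ samples with empirical distribution $\hat P_{i,n}$. Its *index* is the largest $y\in\mathcal Y$ for which some $z\in\mathcal Y\cap[y,2/c_i]$ satisfies
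$$nK(\hat P_{i,n},c_iz)\le\log\frac{(n+1)B}{\eta^2}+D_B(y-2\eta,z+2\eta).\tag{4}$$
The left side is zero when $n=0$. The pair $y=z=1/c_N$ always qualifies. Only $O(\log B)$ grid points are relevant, and each value of $K$ is a one-dimensional concave maximization by (6) below.

> **Algorithm 1: Utility-UCB**
>
> *Arm Selection Stage.* While the remaining budget is at least $Mc_N$:
> 1. Select an MC with the largest index.
> 2. Pay for it, collect its $M$ QoE values, and update its index.
>
> *Completion Stage.* Select MC 1 while it is affordable.

## V. Theoretical Analysis

We first develop tools for comparing expected utilities. We then prove matching upper and lower bounds, and finally characterize the attainable rates. In Subsections A–C the utility is subexponential. In Subsection D it is arbitrary.

### A. Regret Analysis

For $i\ne *$, let $\delta_i=c_i-U_i/r^*>0$ be the budget wasted per sample. For $z>r_i$, set
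$$\kappa_i(z)=\begin{cases}1/K(P_i,c_iz),&z<2/c_i,\\0,&z\ge2/c_i.\end{cases}$$
With $H(z)=\log B+D_B(r^*,z)$, define
$$m_i=\sup_{z>r^*}\kappa_i(z)H(z),\qquad L=\sum_{i\ne *}\delta_im_i,\qquad \omega=D_B(r^*-3\eta,r^*+3\eta).\tag{5}$$
The term $\omega$ measures the drop in marginal utility in a shrinking relative window around $r^*B$. Lemma 1 shows that $\kappa_i$ is continuous and nonincreasing. Hence $L=O(h)$, and clearly $\omega\le h$.

Below, $C$ denotes a constant that may depend on the instance, the system and an accuracy parameter $\varepsilon$, but not on $B$. Constants implied by $O(\cdot)$ do not depend on $\varepsilon$. All estimates are for sufficiently large $B$. A nonnegative variable $Y$ is *light* if $\mathbb P(Y>t)\le Ce^{-t/C}$ for all $t\ge0$. Finite sums of light variables are light.

**Lemma 1.** *Let $Q$ be a distribution on $[1,2]$ with mean $U$, and let $\hat Q_n$ be the empirical distribution of $n$ i.i.d. samples.*

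*(a) $K(Q,u)$ is nondecreasing in $u$ and at least $2(u-U)_+^2$. For $u<2$,*
$$K(Q,u)=\max_{0\le\theta\le1}\mathbb E_Q\log\Big(1-\theta+\theta\,\frac{2-X}{2-u}\Big).\tag{6}$$
*On $u<2$ it is finite, convex and continuous. If $U<2$, it tends to infinity as $u\uparrow2$.*

*(b) For $x\ge0$, $\ \mathbb P\big(\exists n:\ nK(\hat Q_n,U)>\log(n+1)+x\big)\le e^{-x}$.*

*(c) If $U<u<2$ and $k<K(Q,u)$, there is a light $\tau$ such that $K(\hat Q_n,u)\ge k$ for all $n>\tau$.*

*Proof.* (a) Formula (6) is the duality theorem of [8], shifted to $[1,2]$. The quadratic bound is Pinsker's inequality. Convexity follows from convexity of KL, and it implies continuity. Taking $\theta=1/2$ in (6) gives the divergence at 2.

(b) We use the mixture argument of [20] with the universal portfolio bound of [21]. The case $U=2$ is trivial. Otherwise let
$$f_n(\theta)=\prod_{j\le n}\Big(1-\theta+\theta\frac{2-X_j}{2-U}\Big).$$
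This is a nonnegative combination of the functions $\theta^j(1-\theta)^{n-j}$. Each of them is at most $\binom nj^{-1}$, which is $n+1$ times its integral over $[0,1]$. Thus $e^{nK(\hat Q_n,U)}\le(n+1)\int_0^1f_n$. The integral is a nonnegative martingale with mean one, so Ville's inequality applies.

(c) By concavity in $\theta$, some $\theta<1$ gives a value above $k$ in (6). Its integrand is bounded. Hoeffding's inequality gives $\mathbb P(K(\hat Q_n,u)<k)\le e^{-n/C}$, and a union bound completes the proof. ∎

For sample counts with $\sum_ic_iT_i\le B$, define the *waste*
$$\Gamma=B-\sum_i\frac{T_iU_i}{r^*}=\Big(B-\sum_ic_iT_i\Big)+\sum_{i\ne *}\delta_iT_i .$$
Every policy with budget $B-s$ has $\Gamma\ge s$. The *committed policy* selects MC $*$ while it is affordable and then selects MC 1. With budget $B-s$, it has $\Gamma\le s+Mc_*$.

The next lemma removes the $\sqrt B$ fluctuations shared by all good policies.

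**Lemma 2.** *Let $W^\circ=S_*(\lfloor B/c_*\rfloor)$ and $\varepsilon\in(0,1]$. There is a light $Y$ such that, simultaneously for all counts with $\sum_i c_iT_i\le B$,*
$$|W-W^\circ+r^*\Gamma|\le\varepsilon r^*\Gamma+Y.$$

*Proof.* Let $k=\lfloor B/c_*\rfloor-T_*\ge0$. Then $W-W^\circ$ equals $\sum_{i\ne*}S_i(T_i)$ minus the last $k$ terms of $W^\circ$. Replacing every sample by its mean gives $-r^*\Gamma$, with error at most 2. The number of samples involved is $k+\sum_{i\ne*}T_i=O(\Gamma)$.

Let $\bar S_n$ be centered partial sums of i.i.d. variables in $[1,2]$. For $\varepsilon'>0$, Hoeffding's inequality gives
$$\mathbb P\Big(\sup_{n\ge0}(|\bar S_n|-\varepsilon'n)>t\Big)\le\sum_{n\ge1}2e^{-2\varepsilon'^2n-4\varepsilon't}.$$
Apply this to each sequence $i\ne*$ and to the terms of $W^\circ$ in reverse order. The total centered error is at most $O(\varepsilon'\Gamma)$ plus a light variable. Choose $\varepsilon'$ small enough. ∎

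In particular $W\le W^\circ+Y$. By Hoeffding's inequality, every policy with budget at most $B$ satisfies
$$\mathbb P\big(W>(r^*+\eta)B-1\big)\le Ce^{-\eta^2B/C}.\tag{7}$$
Write $\mu=g'((r^*+\eta)B)$.

**Lemma 3.** *For each $B$, let $W,W'$ be the totals of two policies with budgets in $[3B/4,B]$, and let $G$ be an event. Suppose that*

1. *$\mathbb P(W\ge W'+1)\to1$;*
2. *$W\ge(r^*-3\eta)B$ on $G$, and $\mathbb E[(W'-W)_+;G]=o(e^{-\omega})$;*
3. *$B\,\mathbb E[g'(W);G^c]=o(\mu)$.*

*Then $\mathbb Eg(W)-\mathbb Eg(W')\ge(1-o(1))\mu$.*

*Proof.* By condition 1 and (7), with probability tending to one we have $W'+1\le\min\{W,(r^*+\eta)B\}$. On that event, (1) gives $g(W)-g(W')\ge\mu$.

The negative part of $g(W)-g(W')$ is at most $(W'-W)_+g'(W)$. On $G$ we have $g'(W)\le e^\omega\mu$, and on $G^c$ we have $(W'-W)_+\le z_+B$. Conditions 2 and 3 show that its expectation is $o(\mu)$. ∎

### B. Regret Upper Bound

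Let $\bar r$ be the largest grid point not exceeding $r^*$. Let $y_{\min}$ be the smallest index that MC $*$ has at any selection in the Arm Selection Stage. Put $G=\{y_{\min}\ge\bar r\}$.

**Lemma 4.** *Under Algorithm 1, $W\ge(r^*-2\eta)B$ on $G$. Moreover, $\mathbb P(G^c)\to0$ and $B\,\mathbb E[g'(W);G^c]=O(\eta\mu)$.*

*Proof.* Let $n_i$ be the sample count of MC $i$ just before its last selection in the Arm Selection Stage, or zero if it is never selected. At that selection its index is at least $y_{\min}$.

The right side of (4) is at most $3h$. By Lemma 1(a),
$$S_i(n_i)\ge n_ic_iy_{\min}-\sqrt{3hn_i/2}.$$
Also $\sum_ic_in_i\ge B-(N+1)Mc_N$. Summing and using (3), we obtain the deterministic bound
$$W\ge y_{\min}B-O(\sqrt{hB})\ge(y_{\min}-\eta)B.\tag{8}$$
This proves the first claim.

Suppose $y_{\min}=y<\bar r$. Then at some time (4) fails for MC $*$ with the pair $(y+\eta,\bar r)$. Since $c_*\bar r\le U_*$ and $\bar r+2\eta>r^*+\eta$, Lemma 1(b) gives
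$$\mathbb P(y_{\min}=y)\le\frac{\eta^2}{B}\,e^{-D_B(y-\eta,\,r^*+\eta)}=\frac{\eta^2}{B}\cdot\frac{\mu}{g'((y-\eta)B)}.$$
On this event $g'(W)\le g'((y-\eta)B)$ by (8). Summing over the $O(1/\eta)$ possible values of $y$ proves the other two claims. ∎

**Lemma 5.** *For $\varepsilon\in(0,1/2)$ there is a light $Y_1$ such that, on $G$,*
$$\Gamma\le L+O(\varepsilon h)+C\omega+Y_1.$$

*Proof.* Fix $i\ne*$ and put $\rho=(r_i+r^*)/2$. The function $\kappa_i$ is uniformly continuous on $[\rho,\infty)$. Choose $\gamma>0$ such that $\kappa_i(v)\le\kappa_i(v+2\gamma)+\varepsilon$ on this interval.

Apply Lemma 1(c) to the finitely many points $v=\rho+j\gamma<2/c_i$, $j\ge0$. We get a light $\tau_i$ such that, at all these points,
$$K(\hat P_{i,n},c_iv)\ge\frac1{\kappa_i(v)+\varepsilon}\qquad\text{for }n>\tau_i.$$

Take $n_i$ as in Lemma 4, and suppose that $G$ holds and $n_i>\tau_i$. Then (4) holds for some $\bar r\le y\le z\le2/c_i$. For large $B$ we have $\bar r>\rho$ and $2\eta<\gamma$.

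Let $v$ be the largest of our points strictly below $z$, and let $z'=z+2\eta$. Then $r^*<z'\le v+2\gamma$ and $y-2\eta>r^*-3\eta$. Therefore
$$n_i\le(\kappa_i(z')+2\varepsilon)\Big(H(z')+\omega+\log\frac{n_i+1}{\eta^2}\Big).$$
Since $n_i\le B/c_1$, the right side is $O(h)$. It follows that $\log((n_i+1)/\eta^2)=o(h)$. Using $H(z')\le h$, we conclude that $n_i\le m_i+3\varepsilon h+C\omega$.

Finally, $\Gamma\le\sum_{i\ne*}\delta_in_i+O(1)$. The lemma follows with $Y_1=\sum_{i\ne*}\delta_i\tau_i$. ∎

**Theorem 1.** *Let $g$ be subexponential. For every instance and every $\varepsilon>0$ there is $C$ such that, for all large $B$,*
$$\mathrm{Reg}_B(\text{Utility-UCB})\le L+\varepsilon h+C\omega.$$
*In particular, the regret is $O(h)$.*

*Proof.* Take $\varepsilon<1/2$, and let $\Gamma_0$ be the deterministic part of the bound in Lemma 5. The variable $Y_2=2Y+2r^*Y_1$ is light, say $\mathbb P(Y_2>t)\le C_2e^{-t/C_2}$. Put $t_0=\varepsilon h+C_2\omega$, and define $s$ by
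$$r^*\big((1-\varepsilon)s-(1+\varepsilon)\Gamma_0\big)=t_0.$$
Then $s\le L+O(\varepsilon h)+C\omega=o(B)$.

Let $W'$ be the total of a policy with budget $B-s$ whose expected utility is within $\mu/2$ of $\mathrm{OPT}(B-s)$. Its waste is at least $s$. Lemmas 2 and 5 give $W-W'\ge t_0-Y_2$ on $G$. Moreover, $t_0\to\infty$ and
$$\mathbb E(Y_2-t_0)_+\le C_2^2\,e^{-\varepsilon h/C_2}e^{-\omega}=o(e^{-\omega}).$$
Together with Lemma 4, this verifies the three conditions of Lemma 3. Hence $\mathbb Eg(W)>\mathrm{OPT}(B-s)$. Apply (2) and rescale $\varepsilon$. ∎

### C. Regret Lower Bound

Call an algorithm *consistent* if, on every instance,
$$\mathrm{Reg}_B=o(B)\qquad\text{and}\qquad\log(1+\mathrm{Reg}_B)=o(h).$$
When $h=O(\log B)$, this is the usual requirement $\mathrm{Reg}_B\le B^{o(1)}$. When $h/\log B\to\infty$, it only requires sublinear regret. Utility-UCB is consistent by Theorem 1.

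**Lemma 6.** *Let $A$ be consistent. Fix $i\ne*$, $z\in(r^*,2/c_i)$ and $\varepsilon\in(0,1/2)$. For all large $B$ and all $t\ge0$,*
$$\mathbb P\Big(T_i<\frac{\kappa_i(z)}{1+\varepsilon}\big(H(z)-\omega-\varepsilon h-t\big)\Big)\le Ce^{-t/C}+Ce^{-\eta^2B/C}.$$

*Proof.* Put $k=(1+\varepsilon)K(P_i,c_iz)$. By continuity of $K$, some $P_i'$ has mean above $c_iz$ and satisfies $\mathrm{KL}(P_i,P_i')<k$. Mixing in a small amount of $P_i$ preserves both properties and makes $\lambda=\log(dP_i/dP_i')$ bounded above.

Let $\mathbb P'$ and $\mathbb E'$ refer to the instance in which $P_i'$ replaces $P_i$. Its unique best MC is $i$. The quantities $r^*$, $H$ and $\omega$ still refer to the original instance. We first bound the $\mathbb P'$-probability of
$$E=\{W\le(r^*+\eta)B\}.$$

Let $s$ be one plus the regret of $A$ on the new instance, so $s=o(B)$. Let $W'$ be the total of that instance's committed policy with budget $B-s$. By (2), $\mathbb E'g(W)>\mathbb E'g(W')$.

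Lemma 2, applied to the new instance, gives $\mathbb E'(W-W')_+\le Cs$. Hoeffding's inequality gives $\mathbb P'(W'<zB)\le e^{-B/C}$. Thus
$$\mathbb E'\big(g(W)-g(W')\big)_+\le Cs\,g'(zB)+z_+B\,g'(z_-B)e^{-B/C}\le Cs\,g'(zB).$$
The last step uses $Bg'(z_-B)\le e^hg'(zB)$ and $h=o(B)$.

On $E\cap\{W'\ge zB\}$ we have $g(W')-g(W)\ge\eta B\,g'((r^*+2\eta)B)$. The negative part of $g(W)-g(W')$ has smaller expectation than the positive part, so
$$\mathbb P'(E)\le\frac{Cs}{\eta B}\,e^{-D_B(r^*+2\eta,\,z)}+e^{-B/C}\le e^{-H(z)+\omega+\varepsilon h}.\tag{9}$$
Here we used $\log s=o(h)$ and (3).

Let $\Lambda_n$ be the sum of $\lambda$ over the first $n$ samples of MC $i$. Under $P_i$, the variable $\lambda-k$ is bounded above and has negative mean. Hence $\mathbb Ee^{\theta(\lambda-k)}\le1$ for some $\theta>0$. By Ville's inequality, $\xi=\sup_{n\ge0}(\Lambda_n-kn)$ is light.

The likelihood ratio of the observed history is $e^{\Lambda_{T_i}}$. With $x=H(z)-\omega-\varepsilon h-t/2$, (9) gives
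$$\mathbb P(E,\ \Lambda_{T_i}\le x)\le e^x\,\mathbb P'(E)\le e^{-t/2}.$$
If $\Lambda_{T_i}>x$ and $\xi\le t/2$, then $kT_i>H(z)-\omega-\varepsilon h-t$. Finally, (7) bounds $\mathbb P(E^c)$. ∎

**Theorem 2.** *Let $g$ be subexponential and let $A$ be consistent. For every instance and every $\varepsilon>0$ there is $C$ such that, for all large $B$,*
$$\mathrm{Reg}_B(A)\ge L-\varepsilon h-C\omega.$$

*Proof.* Take $\varepsilon<1/2$. For each $i\ne*$, continuity of $\kappa_i$ gives a finite set $Z_i\subset(r^*,2/c_i)$, independent of $B$, with the following property. Every $z>r^*$ either has $\kappa_i(z)\le\varepsilon$, or has some $z'\in Z_i$ with $z'\ge z$ and $\kappa_i(z')\ge\kappa_i(z)-\varepsilon$. Since $H$ is nondecreasing,
$$\max_{z\in Z_i}\kappa_i(z)H(z)\ge m_i-\varepsilon h,$$
where an empty maximum is zero.

Apply Lemma 6 at all these points, and take $Y$ from Lemma 2. Outside an event $F$ of probability at most $C_3(e^{-t/C_3}+e^{-\eta^2B/C_3})$, we have $Y\le t$ and $\Gamma\ge\Gamma_0$. Here $\Gamma_0=L-O(\varepsilon h+\omega+t)$ is deterministic.

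Choose $t=\varepsilon h+2C_3\omega$. By (3), $\mathbb P(F)\le Ce^{-\varepsilon h/C_3-2\omega}$. Define $s$ by
$$r^*\big((1-\varepsilon)\Gamma_0-(1+\varepsilon)(s+Mc_*)\big)=2t+1.$$
Then $s\ge L-O(\varepsilon h)-C\omega$ and $s\le Ch$. If $s\le0$, there is nothing to prove.

Otherwise, let $\widetilde W$ be the total of the committed policy with budget $B-s$. We apply Lemma 3 to the pair $(\widetilde W,W)$ and the event $\widetilde G=\{\widetilde W\ge(r^*-\eta)B\}$.

1. By Lemma 2, $\widetilde W\ge W+1$ outside $F$, and $\mathbb P(F)\to0$.
2. By Lemma 2 again, $(W-\widetilde W)_+\le(Ch+2Y)\mathbf 1_F$. By Cauchy–Schwarz, its expectation is at most $Ch\sqrt{\mathbb P(F)}=o(e^{-\omega})$.
3. Since $s=o(\eta B)$, Hoeffding's inequality gives $\mathbb P(\widetilde G^c)\le e^{-\eta^2B/C}$. Hence $B\,\mathbb E[g'(\widetilde W);\widetilde G^c]\le\mu e^{h-\eta^2B/C}=o(\mu)$.

Thus $\mathrm{OPT}(B-s)\ge\mathbb Eg(\widetilde W)>R_B(A)$. Apply (2) and rescale $\varepsilon$. ∎

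Letting $\varepsilon\to0$ in Theorems 1 and 2 gives the exact law.

**Corollary 1.** *If $g$ is subexponential and $\omega=o(h)$, then Utility-UCB has regret $L+o(h)$, and every consistent algorithm has regret at least $L-o(h)$.*

### D. Attainable Regret Rates

We now allow any increasing concave $g$. Fix levels
$$1/c_1<a<w<y<z<v<2/c_2$$
and $\gamma\in(0,1/4]$ with $(1-\gamma)^2v>z$. Let $P^{a,w}$ be the deterministic instance in which MC 1 always gives $c_1a$, MC 2 always gives $c_2w$, and every other MC always gives 1.

The next lemma says that an algorithm that explores little on $P^{a,w}$ pays heavily on a related instance.

**Lemma 7.** *There are constants $C_0,B_0$, depending only on the levels, $\gamma$ and the system, with the following property. Let $B\ge B_0$, and suppose $\mathbb ET_1\le R$ when $A$ runs on $P^{a,w}$. Let $p\in(0,1/2)$ and $q\in(0,1]$ satisfy*
$$B\log(1/p)\ge C_0\big(B+D_B(z_-,z)\big),\tag{10}$$
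$$D_B(y,z)\ge2R\log(1/p)+\frac B{c_2}\log(1/q)+C_0.\tag{11}$$
*Then $\mathrm{Reg}_B(A)\ge\gamma B$ on every instance in which MCs $3,\dots,N$ always give 1 and*
$$P_1(\{c_1a\})\ge p,\qquad P_1([1,c_1v))\le2p,\qquad P_2(\{c_2w\})\ge q.$$

*Proof.* On $P^{a,w}$ we always have $W\le wB$. By Markov's inequality, $T_1\le2R$ with probability at least $1/2$ over the algorithm's internal randomness.

On the new instance, such a run is reproduced whenever the first $\lfloor2R\rfloor$ samples of MC 1 equal $c_1a$ and the first $\lfloor B/c_2\rfloor$ samples of MC 2 equal $c_2w$. By (1),
$$g(z_+B)-R_B(A)\ge\tfrac12\,p^{2R}q^{B/c_2}(y-w)B\,g'(yB).\tag{12}$$

Now spend the budget $(1-\gamma)B$ on MC 1, and call the total $W'$. The number $n$ of samples satisfies $(1-\gamma)B/c_1-M\le n\le B/c_1$. If fewer than $\gamma n$ samples are below $c_1v$, then $W'\ge zB$ for large $B$. The probability of the opposite event is at most
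$$2^n(2p)^{\gamma n}\le4^np^{\gamma n}\le e^{-D_B(z_-,z)},$$
by (10) with $C_0$ large. Therefore
$$g(z_+B)-\mathbb Eg(W')\le2z_+B\,g'(zB).\tag{13}$$
If $e^{C_0}\ge4z_+/(y-w)$, then (11) makes the right side of (12) at least that of (13). Hence $R_B(A)\le\mathrm{OPT}((1-\gamma)B)$, and (2) applies. ∎

We can now state the main theorem.

**Theorem 3.** *Let $g$ be any strictly increasing concave utility. Let $\ell$ be nondecreasing, with $\ell(x)\ge\log x$, $\ell(x)=o(x)$ and $\ell(2x)=O(\ell(x))$. The following are equivalent.*

*(i) Some algorithm has regret $O(\ell(B))$ on every instance, with a constant that may depend on the instance.*

*(ii) $\displaystyle\log\frac{g'(x)}{g'(2x)}=O(\ell(x))$.*

*When they hold, Utility-UCB attains (i). In particular, logarithmic regret is attainable exactly when $g'(x)/g'(2x)$ is polynomially bounded as $x\to\infty$.*

**Corollary 2.** *Suppose $A$ has regret $o(B)$ on every instance under linear utility. Then there are a subexponential utility and an instance on which its regret is $\Omega(B)$. If its regret under linear utility is $O(\log B)$, this happens for every $g(x)=-\exp(-x^\beta)$ with $0<\beta<1$.*

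Both proofs use Lemma 7 and are given in the Appendix.

## VI. Performance Evaluation

We evaluate the optimal regret analytically; no simulations are used. Write $C_{\rm LR}=\sum_{i\ne*}\delta_i\kappa_i(r^*)$ for the Lai–Robbins constant in budget units.

### A. Benchmarks

In the first three rows of Table II we have $\omega=o(h)$, so Corollary 1 applies. Uniformly for $z\in[z_-,z_+]$, the quantity $D_B(r^*,z)$ equals, respectively,
$$o(\log B),\qquad \alpha\log(z/r^*)\log B+O(1),\qquad (z^\beta-(r^*)^\beta)B^\beta+O(1).$$
Substitution in (5) gives these rows. The last row follows from Theorem 3.

**Table II. Leading term of the optimal regret**

| Utility | Optimal regret |
|---|---|
| $\Delta(x)=o(\log x)$, including $\log x$ and power utilities | $C_{\rm LR}\log B$ |
| $g'(x)=\exp(-\frac\alpha2\log^2x)$ for $x\ge1$, with $\alpha>0$ | $\log B\cdot\sum_{i\ne*}\delta_i\sup_{z>r^*}\kappa_i(z)\big(1+\alpha\log\frac z{r^*}\big)$ |
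| $g(x)=-\exp(-x^\beta)$, $0<\beta<1$ | $B^\beta\cdot\sum_{i\ne*}\delta_i\sup_{z>r^*}\kappa_i(z)\big(z^\beta-(r^*)^\beta\big)$ |
| $g(x)=-\exp(-x)$ | No rate $\ell$ as in Theorem 3 is attainable |

### B. Result Analysis

Moderate curvature is free to leading order. Logarithmic utility has the same optimal constant as linear utility, and so does the second row for $\alpha\le2$. To see this, take $r^*<z<2/c_i$. Then $r_i\ge1/c_i>r^*/2$, and convexity of $K$ gives
$$\frac{K(P_i,c_iz)}{K(P_i,c_ir^*)}\ge\frac{z-r_i}{r^*-r_i}\ge1+2\log\frac z{r^*}.$$
As $\alpha\to\infty$, the constant grows linearly in $\alpha$ whenever $C_{\rm LR}>0$.

Stronger curvature changes which alternative determines exploration. In the third row, the maximized expression vanishes at $z=r^*$. The scheduler therefore explores to rule out an MC that is substantially better than its current choice.

For example, take two MCs with unit costs, one with mean $3/2$ and one that always gives 1. For the second, $\delta=1/3$ and $\kappa(z)=1/\log\frac1{2-z}$. With $g=\log$, the optimal regret is about $0.481\log B$, and the decisive alternative has mean just above $3/2$. With $g(x)=-e^{-\sqrt x}$, it is about $0.024\sqrt B$, and the decisive alternative has mean about $1.8$.

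## VII. Conclusion

This paper determines the cost of learning when a budgeted scheduler has diminishing marginal utility for accumulated QoE. For every increasing concave utility, the ratio $g'(x)/g'(2x)$ decides which regret rates are attainable. For regular subexponential utilities, the optimal constant follows from adding a log ratio of marginal utilities to the Lai–Robbins evidence threshold, and an index algorithm attains it.

The results are asymptotic and assume a known budget and a unique best MC. Unknown budgets, ties between MCs with different variances, and structured QoE models remain open.

## Appendix

### A. Proof of Theorem 3

Let $f$ be nondecreasing with $f(2x)=O(f(x))$, and fix $0<y<z$. An interval $[x,2x]$ is covered by boundedly many intervals $[yB,zB]$ with $B$ comparable to $x$, and conversely. Hence
$$\Delta(x)=O(f(x))\iff D_B(y,z)=O(f(B)).\tag{14}$$

If (ii) holds, then $g$ is subexponential and $h=O(\ell)$ by (14). Theorem 1 gives (i).

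Now let $A$ satisfy (i). On any instance $P^{a,w}$, put $s=\mathrm{Reg}_B(A)+1$. Jensen's inequality and (2) give
$$g(\mathbb EW)\ge R_B(A)>\mathrm{OPT}(B-s)\ge g\big(w(B-s-Mc_2)\big).$$
On the other hand, $W\le wB-c_1(w-a)T_1$. Thus
$$R(B):=\mathbb ET_1=O(s)=O(\ell(B)),\tag{15}$$
with a constant that depends on $a$ and $w$. We distinguish two cases.

*Case 1: $\Delta(x)=O(x)$.* Fix levels as in Lemma 7. By (14), a sufficiently small constant $p$ satisfies (10) for all large $B$. Take $p$ small enough that also $(1-p)v+pa>w$.

Modify $P^{a,w}$ so that MC 1 gives $c_1a$ with probability $p$ and $c_1v$ otherwise. MC 1 is then the unique best, and Lemma 7 applies with $q=1$. The regret on this instance is $o(B)$, so (11) must fail for all large $B$. By (15), $D_B(y,z)=O(\ell(B))$. Now (14) gives (ii).

*Case 2: $\limsup_{x\to\infty}\Delta(x)/x=\infty$.* We construct one instance that contradicts (i). In the interval $(1/c_1,2/c_2)$, fix levels
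$$v_{k+1}<w_k<y_k<z_k<v_k,\qquad k\ge1,$$
and corresponding constants $\gamma_k$. At stage $k$ we use Lemma 7 with
$$(a,w,y,z,v)=(v_{k+1},w_k,y_k,z_k,v_k),\qquad q=2^{-k}.$$

Fix $k$ and write $d(B)=D_B(y_k,z_k)$. By (14), $d(B)/B$ is unbounded on $[1,\infty)$. It is bounded on each interval $[1,T]$. Choose points of $[1,T]$ at which it is at least half its supremum over that interval, and let $T\to\infty$. This gives a sequence of budgets $B\to\infty$ along which
$$d(B)/B\to\infty,\qquad d(b)\le2d(B)\quad\text{for all }1\le b\le B.$$

Cover $[z_-B,z_kB]$ by a bounded number of intervals $[y_kb,z_kb]$ with $b\le B$ comparable to $B$. Along our sequence, this yields $D_B(z_-,z_k)\le Jd(B)$ for a constant $J$ depending on $k$. Set
$$\log(1/p)=C_0(J+1)\,\frac{d(B)}B.$$
Then $p\to0$, and (10) holds as soon as $d(B)\ge B$. By (15), the right side of (11) is
$$O\Big(\frac{\ell(B)}B\,d(B)+B\Big)=o(d(B)).$$
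So (11) also holds eventually.

We may therefore choose, successively for $k=1,2,\dots$, a budget $B_k\ge\max\{k,B_0\}$ and a value $p=p_{k+1}$ that satisfy (10), (11) and $\gamma_kB_k\ge k\,\ell(B_k)$. We also require $(1-2p_2)v_1>w_1$, and $p_{k+1}\le p_k/2$ for $k\ge2$. Put $p_1=1-\sum_{k\ge2}p_k$.

Let MC 1 give $c_1v_k$ with probability $p_k$, let MC 2 give $c_2w_k$ with probability $2^{-k}$, and let every other MC give 1. MC 1 is the unique best. For every $k$,
$$P_1(\{c_1v_{k+1}\})=p_{k+1},\qquad P_1([1,c_1v_k))=\sum_{j>k}p_j\le2p_{k+1}.$$
Lemma 7 therefore applies to this single instance at every stage. It gives $\mathrm{Reg}_{B_k}(A)\ge k\,\ell(B_k)$ for all $k$, which contradicts (i). Hence Case 2 cannot occur. ∎

### B. Proof of Corollary 2

Fix levels as in Lemma 7. The derivation of (15), applied to linear utility, gives $R(B)=o(B)$ on $P^{a,w}$. The function
$$\psi(x)=\sup\Big\{\frac{R(B)+1}{B}:B\ge\max\{1,x/z\}\Big\}$$
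is bounded, nonincreasing and tends to zero. Define a utility by
$$g'(x)=\exp\Big(-\int_0^x\sqrt{\psi(t)}\,dt\Big).$$
It is increasing, concave and subexponential. Moreover,
$$\frac{D_B(y,z)}{R(B)+1}\ge\frac{(z-y)B\sqrt{\psi(zB)}}{B\,\psi(zB)}\to\infty.$$
Thus (10) and (11) hold for all large $B$ on the fixed instance of Case 1. Lemma 7 gives regret at least $\gamma B$.

If the regret under linear utility is $O(\log B)$, then $R(B)=O(\log B)$. For $g(x)=-\exp(-x^\beta)$, the quantity $D_B(y,z)$ has order $B^\beta$, so the same argument applies. ∎
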